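# Instance-Optimal Black-Box Verification with a Quantum Importance Sampler below the Birthday Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bennink's EVAQS method estimates the fidelity $F$ between a prepared state $\mu$ and a pure target $\tau$. It uses selected amplitudes of $\tau$ and copies of an auxiliary state $\alpha$ that serves as an importance sampler. Here I determine how well any verifier can do with these resources. Suppose that $1-F\le I$ and that the desired precision is $\epsilon\le I/5$. One formula, a maximum over subsets of the basis, decides up to absolute constants which budgets suffice. It accounts for copies of $\mu$, imperfect copies of $\alpha$, and either classical or coherent evaluations of normalized amplitudes. It applies to each pair $(\tau,\alpha)$, provided that the verifier must cope with relabelings and sign changes of the basis and that its budget is below a birthday bound. In this regime, and for small $\epsilon^2/I$, the worst-case number of classical evaluations at chi-square divergence $\chi^2$ is $\Theta(I/\epsilon^2+\chi^2I^2/\epsilon^4)$. Thus no method can guarantee the heuristic cost $O((1+\chi^2)I/\epsilon^2)$ of EVAQS. The number of copies of $\mu$, however, can be reduced to $O(I/\epsilon^2)$ whatever the value of $\chi^2$.

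## I. Introduction

Verifying the output of a quantum processor consumes both copies of the prepared state and classical information about the intended one. For large systems the second resource can be the more expensive, since computing even one target amplitude may be a substantial task.

Bennink [1] proposed a method, EVAQS, that needs only two target amplitudes per run. It interferes the prepared state $\mu$ with a well-characterized sampler $\alpha$, which in the basic version is the uniform superposition. For errors spread over the support of the target $\tau$, he estimated that precision $\epsilon$ takes

$$4\epsilon^{-2}(1-F)(1+\chi^2) \tag{1}$$

runs, where $\chi^2=\sum_x(|\tau_x|^2-|\alpha_x|^2)^2/|\alpha_x|^2$. In the basic version, $1+\chi^2$ is the dimension times the collision probability of $\tau$. He also noted that his estimator does worse when the error lies on undersampled components. This leaves open which of the costs belong to the method and which to the task.

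In this paper I answer that question with matching upper and lower bounds. The governing quantity is the phase of $\mu$ on a set $H$ of basis states relative to the complement of $H$. The verifier can learn this phase only by comparison with a trusted state that has weight on both sides. I show that the worst such cut, together with ordinary shot noise, determines the attainable precision. The lower bound allows arbitrary joint measurements and adaptive evaluations.

Later work on verification has mainly sought simple measurements. Huang, Preskill and Soleimanifar [2] use amplitude queries, at a cost governed by the relaxation time of a Markov chain. Stronger oracles allow certification of all states [3] and robust certification of almost all states [4]. Park et al. [5] treat targets close to phase states. Optimal estimators are known when the target is itself supplied as copies or as a circuit [6]. The closest lower bounds I know are those of Aaronson et al. [7] and of Belovs and Rosmanis [8], who trade copies of a flat subset state against coherent membership queries in approximate counting. The bounds here cover arbitrary amplitudes, a second state acting as sampler, and both kinds of query. They hold instance by instance, in the spirit of Valiant and Valiant [9].

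Two limitations should be kept in mind. The lower bound treats amplitudes as a black box, so it does not constrain methods that exploit locality or other structure. The algorithms are optimal in copies and evaluations, but they use larger circuits than EVAQS.

## II. Results

### A. The Verification Problem

Let $\tau$ and $\alpha$ be pure states in dimension $d=2^n$, and let $u$ be the uniform superposition. The verifier may perform arbitrary quantum operations and is given:

1. $t\ge1$ copies of a possibly mixed state $\mu$, with the promise that $F=\langle\tau|\mu|\tau\rangle\ge1-I$.
2. $a\ge0$ copies of a physical sampler whose fidelity with $\alpha$ is at least $1-\eta$.
3. $q\ge1$ evaluations of the map $x\mapsto(\tau_x,\alpha_x)$.

The evaluations are either all *classical* or all *coherent*. A coherent evaluation is a unitary $\sum_x|x\rangle\langle x|\otimes O(\tau_x,\alpha_x)$, where the verifier chooses the function $O$. Unlike in [1], the amplitudes are normalized. This strengthens the lower bound but is an assumption of the algorithms.

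The *success probability* on $(\tau,\alpha)$ is the probability of estimating $F$ within $\epsilon$, minimized over the admissible $\mu$ and physical samplers. Throughout,

$$0<\epsilon\le I/5,\qquad I\le1,\qquad \delta\equiv\epsilon^2/I .$$

A *scrambling* of $(\tau,\alpha)$ is a pair

$$\sum_j\xi_j\tau_j|\sigma(j)\rangle,\qquad \sum_j\zeta_j\alpha_j|\sigma(j)\rangle,$$

where $\sigma$ is a permutation and $\xi_j,\zeta_j\in\{\pm1\}$. A random scrambling draws all of these uniformly and independently. EVAQS performs equally well on all scramblings. Some such requirement is needed for a lower bound, since a verifier designed for one target could simply project onto it.

### B. Performance

For a pure state $\psi$ and a set $H$ of basis states, write

$$\psi(H)=\sum_{x\in H}|\psi_x|^2,\qquad V_\psi(H)=\psi(H)\big(1-\psi(H)\big).$$

Let $Q=q$ for classical evaluations and $Q=q^2$ for coherent ones. Define $a_*=\min\{a,Q,1/\eta\}$ and

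$$\boxed{\;\Delta=\max\left\{\frac1t,\ \max_H\frac{V_\tau(H)}{1+a_*V_\alpha(H)+Q\,V_u(H)}\right\}.}\tag{2}$$

Finally, let $N=t+a+q$, and let $p_{\max}$ be the largest of all the $|\tau_x|^2$ and $|\alpha_x|^2$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold.*

*(a) A verifier depending only on $d,t,a,q,\eta,\epsilon,I$ succeeds with probability at least $2/3$ on every pair with $\delta\ge C\Delta$ and $\max_x|\tau_x|^2\le1/4$.*

*(b) Suppose a pair has $\delta\le c\Delta$ and satisfies the birthday condition*

$$N^2p_{\max}\le c\,\delta. \tag{3}$$

*Then every verifier has success probability below $3/5$, averaged over a random scrambling of that pair.*

Since $\Delta$ is invariant under scrambling, the threshold for the precision in this regime is $\epsilon=\Theta(\sqrt{I\Delta})$. When $p_{\max}$ is exponentially small, condition (3) permits exponentially large budgets.

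Equation (2) shows that extra copies of $\mu$ cannot replace the other resources, and that coherent evaluation saves exactly a square root. It also shows that a sampler of infidelity $\eta$ is worth only about $1/\eta$ copies, however many are supplied.

Part (a) rests on the following extension of EVAQS.

**Theorem 2.** *Suppose that $\tau(\{x:|\tau_x|^2>R|\alpha_x|^2\})\le\delta/25$ for a known $R$. Then $F$ can be estimated within $\epsilon$, with probability at least $0.9$, using*

- *$O(1/\delta)$ copies of $\mu$,*
- *$O(R/\delta)$ exact copies of $\alpha$, and*
- *$O(R/\delta)$ classical or $O(\sqrt{R/\delta})$ coherent evaluations.*

### C. Examples

In these examples $\delta$ is fixed and below an absolute constant, and $n\to\infty$. The lower bounds concern verifiers that succeed on random scramblings. The derivations are in Section III C.

**1. Bounded divergence.** Consider all pairs with $\chi^2\le\kappa$, and put

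$$\Gamma=\frac{I}{\epsilon^2}+\frac{\kappa I^2}{\epsilon^4}.$$

With an exact sampler, $t=O(I/\epsilon^2)$ and $a,Q=O(\Gamma)$ suffice. If $N=2^{o(n)}$, then each of $a$, $Q$ and $1/\eta$ must be $\Omega(\Gamma)$. The bound on $Q$ holds already for the uniform sampler. For $\kappa\ge1$, the worst-case number of classical evaluations therefore exceeds (1) by a factor of order $I/\epsilon^2$.

**2. Haar-random targets.** With no auxiliary state and $N=2^{o(n)}$, the necessary and sufficient budget is

$$Q=\Theta\!\left(\frac I{\epsilon^2}\log\frac I{\epsilon^2}\right).$$

The logarithm is unavoidable even though $\chi^2\to1$.

**3. Thermal-type targets.** Suppose that under the target distribution $-\log_2|\tau_x|^2$ has mean $S$ and variance $O(n)$. This holds for coherent thermal states with heat capacity $O(n)$. With no auxiliary state, $t=O(1/\delta)$ and $Q=2^{n-S+O(\sqrt n)}$ suffice. Under condition (3), $Q\ge2^{n-S-O(\sqrt n)}$ is necessary. The Shannon entropy thus replaces the Rényi 2-entropy implicit in (1), as Chatterjee and Diaconis found for classical importance sampling [10].

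**4. Samplers that cannot be pooled.** Let $n$ be even and let $\alpha$ be flat on a set $H$ of size $\sqrt d$. Let $\tau$ be flat on $H$ and on its complement, with $\tau(H)=1/2$. Classically one would mix $|\alpha_x|^2$ equally with the uniform distribution [11], which gives importance ratios at most 2. Verification nevertheless requires $N=\Omega(d^{1/4})$.

## III. Methods

### A. Proof of Correctness

For pure states $\psi,\psi'$ we have

$$\Big|\sqrt{1-F(\mu,\psi)}-\sqrt{1-F(\mu,\psi')}\Big|\le\sqrt{1-F(\psi,\psi')}. \tag{4}$$

Indeed, $\sqrt{1-F(\mu,\psi)}$ is the Hilbert–Schmidt norm of $(1-|\psi\rangle\langle\psi|)\mu^{1/2}$, and the right side is the operator norm of the difference of the two projectors.

#### 1. Proof of Theorem 2

Set $r_x=\tau_x/\alpha_x$ if $0<|\tau_x|^2\le R|\alpha_x|^2$, and $r_x=0$ otherwise. Define

$$\bar\tau_x=r_x\alpha_x,\qquad z=\|\bar\tau\|^2,\qquad \bar I=1-\langle\bar\tau|\mu|\bar\tau\rangle/z.$$

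Then $1-\delta/25\le z\le\min\{1,R\}$, and in particular $R\ge1/2$. By (4) and $\delta\le\epsilon/5$,

$$|\bar I-(1-F)|\le2\sqrt{I\delta/25}+\delta/25\le0.41\epsilon .$$

Also $|z\bar I-\bar I|\le0.01\epsilon$ and $\bar I\le2I$. It therefore suffices to estimate either $\bar I$ or $z\bar I$ within $\epsilon/2$.

*Classical evaluations.* The following trial combines EVAQS with the many-copy swap test of [12]. Let $k=\lceil R\rceil$.

1. Put $\mu$ in register 0 and copies of $\alpha$ in registers $1,\dots,k$.
2. Prepare an index $i$ in uniform superposition over $0,\dots,k$, and swap registers $0$ and $i$.
3. Measure the registers, obtaining $x_0,\dots,x_k$. Evaluate $\mathbf r=(r_{x_0},\dots,r_{x_k})$ and $W=\|\mathbf r\|^2$.
4. Test whether the index is in the state $\mathbf r/\sqrt W$. Output $Y=W/k$ if the test fails. Output $Y=0$ if it passes or if $W=0$.

For pure $\mu$, step 3 leaves the index in the unnormalized state

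$$v_i=(k+1)^{-1/2}\mu_{x_i}\prod_{l\ne i}\alpha_{x_l}.$$

By Lagrange's identity,

$$W\Pr[x_0,\dots,x_k,\text{fail}]=W\|v\|^2-|\langle\mathbf r|v\rangle|^2=\frac1{k+1}\sum_{i<j}|\mu_{x_i}\bar\tau_{x_j}-\mu_{x_j}\bar\tau_{x_i}|^2\prod_{l\ne i,j}|\alpha_{x_l}|^2 .$$

Since $\sum_{x,y}|\mu_x\bar\tau_y-\mu_y\bar\tau_x|^2=2z\bar I$, summing over outcomes gives $\langle Y\rangle=z\bar I$.

The second moment carries one more factor of $W/k$. In the term $(i,j)$, registers $i$ and $j$ contribute at most $2R$ to $W$, and each other register contributes $z$ on average. Hence

$$\langle Y^2\rangle\le\frac{2R+(k-1)z}{k}\,z\bar I\le3\bar I .$$

Both relations extend to mixed $\mu$ by linearity. By Chebyshev's inequality, $O(I/\epsilon^2)$ trials suffice.

*Coherent evaluations.* I use three known facts.

- With one copy of a pure state, and $O(m)$ controlled reflections about it and about a marked subspace, the marked probability $P$ can be estimated within $O(\sqrt P/m+1/m^2)$ at any fixed confidence [13].
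- Any $m$ controlled reflections about a pure state can be simulated, to any fixed total error, from $O(m^2)$ copies of that state [14].
- There is a channel that converts $t$ copies of a mixed state into $t$ copies of one random purification of it [15].

The first two facts were combined for fidelity estimation in [16].

As in quantum rejection sampling [17], start from $\alpha$ and rotate an ancilla to "accept" with amplitude $r_x/\sqrt R$. The accepted branch is $\bar\tau/\sqrt R$. Its probability $z/R$ is known within one percent. Thus $O(\sqrt R)$ rounds of amplitude amplification raise it to some $P_1=\Omega(1)$, without changing the accepted state. The probability of accepting and then failing a swap test against $\mu$ is $P_2=P_1\bar I/2$.

Purify $\mu$ and estimate $P_1$ and $P_2$, taking $m$ to be a large constant times $\delta^{-1/2}$. The resulting error in $\bar I=2P_2/P_1$ is $O(\sqrt I/m+1/m^2)\le\epsilon/2$. The procedure uses $O(m)$ reflections about the joint input state. It also uses $O(m\sqrt R)$ evaluations and reflections about $\alpha$. Simulating the reflections takes $O(m^2)$ copies of $\mu$ and $O(m^2R)$ copies of $\alpha$. ∎

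#### 2. Proof of Theorem 1(a)

The idea is to merge $\alpha$ and $u$ into one sampler. Their relative phase is established by measuring interference, as for two independent condensates [18]. Implied constants in this proof do not depend on $C$.

Let $M=a_*+Q\le2Q$, and define

$$\nu_1(x)=a_*|\alpha_x|^2,\qquad \nu_0(x)=Q/d,\qquad \gamma_x=\sqrt{(\nu_0(x)+\nu_1(x))/M}.$$

*The state $\gamma$ is a good sampler.* Put $R=4M\delta/C$ and $\mathcal B=\{x:|\tau_x|^2>R\gamma_x^2\}$. If $H\subseteq\mathcal B$ and $\tau(H)\le1/2$, then $\Delta\le\delta/C$ gives

$$\tau(H)/2\le V_\tau(H)\le(\delta/C)\big(1+M\gamma(H)\big)\le\delta/C+\tau(H)/4 .$$

So $\tau(H)\le4\delta/C$. Every $|\tau_x|^2$ is at most $1/4$, so adding the elements of $\mathcal B$ one at a time shows that $\tau(\mathcal B)\le4\delta/C$.

For large $C$, Theorem 2 therefore applies to the sampler $\gamma$, with precision $\epsilon/2$ and promise $\min\{2I,1\}$. It uses $O(1/\delta)\le t$ copies of $\mu$, $O(M/C)$ sampler copies, and at most $q/2$ evaluations. Moreover $R\ge1/2$ implies $M\ge C$, so $M$ is large.

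*Producing the merged sampler.* Introduce a flag qubit and define

$$|\pi_\theta\rangle=\sqrt{Q/M}\,|u\rangle|0\rangle+e^{i\theta}\sqrt{a_*/M}\,|\alpha\rangle|1\rangle .$$

Take $\ell=\lfloor M/10^4\rfloor$. Averaging $\ell$ copies of $\pi_\theta$ over $\theta$ is equivalent to measuring the number $s$ of flags equal to 1. This number is binomial, with mean at most $a_*/10^4$.

The verifier can prepare the averaged state as follows. It draws $s$ and prepares the uniform superposition of flag strings of weight $s$. It then routes $s$ copies of $\alpha$, in order, to the flagged registers, and copies of $u$ to the rest. The probability that $s>a$ is at most $10^{-4}$. Using physical copies changes the state by at most $\langle\sqrt{s\eta}\rangle\le0.01$ in trace distance. We may thus assume that the verifier holds $\ell$ copies of $\pi_\theta$ for one unknown $\theta$.

*Learning the phase.* Let $\omega=\sum_x\min\{\nu_0(x),\nu_1(x)\}$. Given $x$, a filter on the flag can cancel the phase of $\alpha_x$ and attenuate the larger amplitude to the size of the smaller. Passing the filter and then obtaining a given Pauli $X$ or $Y$ outcome has probability

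$$(\omega/M)(1\pm\cos\theta)\quad\text{or}\quad(\omega/M)(1\pm\sin\theta).$$

Estimate these four probabilities using at most $\ell/2$ copies and $q/2$ evaluations. This budget allows $\Omega(M)$ samples in the classical case and $\Omega(\sqrt M)$ steps of amplitude estimation in the coherent case. Either way, $\omega e^{i\theta}$ is found within $O(\sqrt\omega+1)$ with probability $0.99$. After the estimated phase is undone, the remaining copies are $\pi_\vartheta$ with

$$|e^{i\vartheta}-1|^2=O\big(1/(1+\omega)\big).$$

*The residual phase is harmless.* Let $G=\{x:\nu_1(x)\ge\nu_0(x)\}$, and let $U$ multiply the basis states in $G$ by $e^{i\vartheta}$. Then

$$\|\pi_\vartheta-U\pi_0\|^2=|e^{i\vartheta}-1|^2\,\omega/M=O(1/M).$$

The $O(M/C)$ copies still needed may therefore be replaced by $U\pi_0$, at a cost of $O(C^{-1/2})$ in trace distance.

A flag unitary $E_x$, determined by $\alpha_x$, turns $U\pi_0$ into $U\gamma\otimes|0\rangle$. With coherent evaluations, apply this map to the initial copies and conjugate each reflection by it. With classical evaluations, give $\mu$ a flag $|0\rangle$ and swap the flags along with their registers. After step 3, controlled on the index $i$, apply $E_{x_j}$ to flag $j$ for every $j\ne i$. In both cases the algorithm of Theorem 2 runs on the sampler $U\gamma$ with constant overhead.

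That algorithm uses only the ratios $\tau_x/\gamma_x=(U\tau)_x/(U\gamma)_x$. As in the robustness analysis of [1], it therefore estimates $F(\mu,U\tau)$. Finally,

$$a_*V_\alpha(G)+QV_u(G)\le a_*\alpha(G^c)+Qu(G)=\omega,$$

so $V_\tau(G)\le(1+\omega)\Delta$ and

$$1-F(\tau,U\tau)=|e^{i\vartheta}-1|^2V_\tau(G)=O(\delta/C).$$

For large $C$, equation (4) shows that $F(\mu,U\tau)$ is within $\epsilon/2$ of $F$ and satisfies the relaxed promise. The failure probabilities sum to less than $1/3$. ∎

### B. Derivation of the Lower Bound

#### 1. Sensitivity to the Phase across a Cut

Fix a pure state $\mu$ and a set $H$. Let $U_\phi$ multiply the basis states in $H$ by $e^{i\phi}$, and abbreviate $V_\psi=V_\psi(H)$.

Run a verifier with binary output on a random scrambling of $(\tau,\alpha)$. Supply it with the prepared state $U_\phi\mu$, scrambled like $\tau$, and the physical sampler $U_{\phi'}\alpha$, scrambled like $\alpha$. Let $P(\phi,\phi')$ be its probability of accepting. Let $p\ge1/d$ be the largest of all the $|\mu_j|^2$ and $|\alpha_j|^2$.

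**Lemma.** *If $N^2p\le1/4$, $0\le\phi\le\pi$ and $\lambda\in\{0,1\}$, then*

$$|P(\phi,(1-\lambda)\phi)-P(0,0)|\le8\phi\sqrt Q\left(\sqrt{V_u}+\lambda\sqrt{V_\alpha}\right)+O(N\sqrt p).$$

The leading term does not depend on $t$ or on $\mu$.

*Proof.* Call $j$ a *label* and $\sigma(j)$ its *position*. Strengthen the oracle so that on input $x$ it returns the label $j=\sigma^{-1}(x)$ and the signs $\xi_j,\zeta_j$.

Project the $t+a$ input registers onto distinct positions. The discarded part has squared norm at most $N^2p$, so acceptance probabilities change by at most $2N\sqrt p$. What remains is

$$\sum_{J,A}\beta_{JA}\,\xi_J\zeta_A\,|\sigma J,\sigma A\rangle,\qquad \beta_{JA}=\sqrt{t!\,a!}\;\mu_J\alpha_A\,e^{i\phi D},\qquad D=h(J)+(1-\lambda)h(A).$$

Here $J,A$ are disjoint label sets of sizes $t,a$, and a set used as a subscript denotes a product. The ket is the normalized state in which the two groups of registers hold the positions $\sigma J$ and $\sigma A$, each symmetrized. The function $h$ is the indicator of $H$. For a real function such as $h$, I write $h(J)=\sum_{j\in J}h_j$.

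Purify the verifier, and hold $\sigma,\xi,\zeta$ in uniform superposition in an environment. In the classical case the environment also keeps a copy of each query and answer. Let $\Psi$ be the final vector. Let $\Psi[f]$ be the same vector with each $\beta_{JA}$ multiplied by $f$, so that $\partial_\phi\Psi=i\Psi[D]$.

Let $\Pi$ be the accepting projector. For any Hermitian $K$ on the environment, $\langle\Psi|\Pi K|\Psi\rangle$ is real. Therefore

$$\big|\partial_\phi\langle\Psi|\Pi|\Psi\rangle\big|\le2\,\|\Psi[D]-K\Psi\| .$$

This is the purification bound of quantum metrology [19]. Appendices A and B construct, for coherent and classical evaluations respectively, an operator $K$ with

$$\|\Psi[D]-K\Psi\|\le4\sqrt Q\left(\sqrt{V_u}+\lambda\sqrt{V_\alpha}\right)+O(N\sqrt p). \tag{5}$$

Integrating over $\phi$ proves the lemma. ∎

#### 2. Proof of Theorem 1(b)

Define angles $0<b_0\le b_1\le\pi/4$ by $\sin b_0=3\sqrt\delta$ and $\sin^2b_1=I/2$. Then

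$$\sin^2b_1-\sin^2(b_1-b_0)=\sin b_0\,\sin(2b_1-b_0)\ge3\epsilon/\sqrt2>2\epsilon .$$

A verifier with average success probability at least $3/5$ must distinguish these two infidelities with advantage at least $1/5$. I show that its advantage is $O(\sqrt c)$, which is a contradiction for small $c$.

Suppose first that $\Delta=1/t$. Take two pure states on one geodesic from $\tau$, at angles $b_1$ and $b_1-b_0$ from it. Their $t$-fold tensor powers are at trace distance at most $\sqrt{9\delta t}\le3\sqrt c$.

Otherwise some $H$ satisfies $\delta B\le cV_\tau$, where $B=1+a_*V_\alpha+QV_u$. Choose $\phi\in[0,\pi]$ with $4V_\tau\sin^2(\phi/2)=9\delta$. Then $\tau$ and $U_{-\phi}\tau$ are at angle $b_0$. Since $\phi\le\pi\sin(\phi/2)$, we also have $\phi^2B\le23c$.

Choose $\mu$ on the geodesic through these two states, at angle $b_1-b_0$ from $\tau$ and $b_1$ from $U_{-\phi}\tau$. Then $\mu$ and $U_\phi\mu$ have the two infidelities above. On each of $H$ and $H^c$ the state $\mu$ is proportional to $\tau$, so

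$$|\mu_j|^2\le|\tau_j|^2/V_\tau\le p_{\max}/\delta.$$

Condition (3) now gives $N^2p\le c$. There are three cases.

- If $a_*=Q$, the lemma with $\lambda=1$ gives $|P(\phi,0)-P(0,0)|=O(\sqrt c)$.
- If $a_*=a$, the lemma with $\lambda=0$ gives $|P(\phi,\phi)-P(0,0)|=O(\sqrt c)$. The infidelity between $\alpha$ and $U_\phi\alpha$ is at most $\phi^2V_\alpha$, so also $|P(\phi,\phi)-P(\phi,0)|\le\phi\sqrt{aV_\alpha}=O(\sqrt c)$.
- If $a_*=1/\eta$, that infidelity is at most $23c\eta\le\eta$. Thus $U_\phi\alpha$ is an admissible physical sampler, and the lemma with $\lambda=0$ suffices. ∎

### C. Derivation of the Examples

Theorem 1(b) implies that a successful verifier obeying (3) has

$$a_*\alpha(H)+Qu(H)>1\quad\text{whenever}\quad4\delta/c\le\tau(H)\le1/2. \tag{6}$$

When there is no auxiliary state, use (6) with $a=0$ and $\alpha=u$. Theorem 2 still applies, because the verifier can prepare $u$ itself.

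*Example 1.* For $R\ge2$, the set $\mathcal B=\{x:|\tau_x|^2>R|\alpha_x|^2\}$ satisfies $\chi^2\ge R\,\tau(\mathcal B)/4$. So Theorem 2 applies with $R=2+100\kappa/\delta$.

For the converse, let $w$ be the power of two in $[4\delta/c,8\delta/c)$. Let $v$ be the smaller of $w$ and the power of two in $[2w^2/\kappa,4w^2/\kappa)$, with $v=w$ if $\kappa=0$. Then $1/v=\Omega(\Gamma)$.

Let $\alpha$ be flat on $2^{n'}$ strings, and let $H$ be a fraction $v$ of them. Let $\tau$ be flat on $H$ and on the rest of these strings, with $\tau(H)=w$. Then

$$\chi^2=\frac{(w-v)^2}{v(1-v)}\le\kappa .$$

With $n'=n$ and no auxiliary state, (6) gives $Q>1/v$. With $n'=\lfloor n/2\rfloor$ we have $Qu(H)\to0$, so (6) gives $a_*\ge1/(2v)$. In both cases $p_{\max}$ is exponentially small, so (3) holds.

*Example 2.* A Haar-random state is a normalized complex Gaussian vector, and $p_{\max}\le2n/d$ with probability tending to one. For $H_y=\{x:d|\tau_x|^2>y\}$, the law of large numbers gives

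$$u(H_y)\to e^{-y},\qquad \tau(H_y)\to(1+y)e^{-y}.$$

Theorem 2 thus applies with $R=O(\log(1/\delta))$. Conversely, choose $y$ with $(1+y)e^{-y}=5\delta/c$. Haar measure is invariant under scrambling, so (6) gives $Q\ge(1-o(1))e^y=\Omega(\delta^{-1}\log\delta^{-1})$.

*Example 3.* By Chebyshev's inequality, all but $\delta/25$ of the target weight lies on strings with $|\tau_x|^2=2^{-S\pm O(\sqrt n)}$. Theorem 2 applies with $R=2^{n-S+O(\sqrt n)}$. There are at most $2^{S+O(\sqrt n)}$ such strings. For the converse, apply (6) to a subset of them with weight between $1/4$ and $1/2$.

*Example 4.* Here $V_\tau(H)=1/4$, $V_\alpha(H)=0$ and $V_u(H)\le d^{-1/2}=p_{\max}$. If $N\le\sqrt{c\delta}\,d^{1/4}$, then (3) holds and $\Delta\ge1/8$, so Theorem 1(b) applies.

## IV. Conclusion

For black-box verification below the birthday bound, equation (2) determines how far EVAQS can be improved. Its consumption of the prepared state can be lowered to the shot-noise limit. The cost of a poor sampler must still be paid in evaluations and sampler copies. That cost is set by the worst cut of the basis rather than by $\chi^2$.

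Two questions remain. One is the instance-wise cost beyond condition (3), where repeated measurement outcomes begin to carry information. The other is whether the optimal budgets can be reached with circuits as small as those of EVAQS.

## Appendix A: Coherent Evaluations

Both appendices use the centered indicators $g=h-u(H)$ and $g'=h-\alpha(H)$. They are bounded by 1 in modulus, and

$$\sum_jg_j=0,\qquad\frac1d\sum_jg_j^2=V_u,\qquad\sum_j|\alpha_j|^2g'_j=0,\qquad\sum_j|\alpha_j|^2(g'_j)^2=V_\alpha .$$

I construct an operator $K$ that reproduces $D$ on the initial state and nearly commutes with evaluations. This is an adversary argument [20], with the signs read in the Fourier basis as in [21].

In that basis the character $\xi_J\zeta_A$ becomes a ket $|J,A\rangle$. Define the orthonormal vectors

$$|J',A';J,A\rangle=\frac1{\sqrt{d!}}\sum_\sigma|\sigma J',\sigma A'\rangle|\sigma\rangle|J,A\rangle .$$

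The initial state is $\Psi_0=\sum\beta_{JA}|J,A;J,A\rangle$. Let $T_{jk}|\sigma\rangle=|\sigma\circ(jk)\rangle$. On the vectors above, $T_{jk}$ applies the transposition $(jk)$ to $J',A'$ and leaves $J,A$ unchanged.

**Rotating both states.** Put

$$K_0=\frac1d\sum_{j<k}(g_j+g_k)(1-T_{jk}).$$

The sets $J$, $A$ and $(J\cup A)^c$ partition the labels. On $|J,A;J,A\rangle$, only pairs from different parts contribute. The coefficient of the original vector is

$$g(J)+g(A)-\frac{(2t+a)g(J)+(t+2a)g(A)}d,$$

and the last term is at most $2N^2/d$ in modulus. The other terms are at most $Nd$ distinct orthonormal vectors, with coefficients at most $2/d$ in modulus. Terms arising from different $(J,A)$ are orthogonal. Hence

$$\big\|K_0\Psi_0-\Psi_0[g(J)+g(A)]\big\|\le2N^2/d+2\sqrt{N/d}.$$

**Undoing the rotation of the sampler.** This step is needed only for $\lambda=1$. Let $S_{jk}$ map $|J,A\rangle$ to $|J,A'\rangle$, where $A'=(A\setminus\{j\})\cup\{k\}$, if $j\in A$, $k\notin A$ and $j,k\notin J$. Otherwise let it give zero. It acts only on the signs of $j$ and $k$, and $S_{jk}^\dagger=S_{kj}$. Thus

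$$K_1=\sum_{j\ne k}(g'_j+g'_k)\,\alpha_j^*\alpha_k\,T_{jk}S_{jk}$$

is Hermitian.

When the result is nonzero, $T_{jk}S_{jk}$ maps $|J,A;J,A\rangle$ to $|J,A';J,A'\rangle$. Since $D$ does not depend on $A$ for $\lambda=1$, we have $\beta_{JA}\alpha_j^*\alpha_k=\beta_{JA'}|\alpha_j|^2$. Therefore $K_1\Psi_0=\Psi_0[f]$, where

$$f(J,A)=\sum_{k\in A}\ \sum_{j\notin J\cup A}(g'_j+g'_k)|\alpha_j|^2,\qquad|f(J,A)-g'(A)|\le2N^2p .$$

Now $g(J)+g(A)-\lambda g'(A)$ differs from $D$ by a constant. Adding that constant to $K_0-\lambda K_1$ gives a Hermitian $K$ with

$$\|\Psi_0[D]-K\Psi_0\|=O(N\sqrt p).$$

**The commutator.** Fix a query position $x$, and split the environment into the subspaces $\mathcal E_l$ on which $\sigma(l)=x$. The evaluation preserves each $\mathcal E_l$, and there it depends only on the signs of $l$.

The terms containing $T_{jk}$ preserve $\mathcal E_l$ for $l\ne j,k$ and commute with the evaluation there. They also exchange $\mathcal E_j$ and $\mathcal E_k$. So only the off-diagonal blocks of $K$ contribute to the commutator.

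The $(j,k)$ blocks of $K_0$ and $K_1$ have norms at most

$$(|g_j|+|g_k|)/d\qquad\text{and}\qquad(|g'_j|+|g'_k|)\,|\alpha_j||\alpha_k| .$$

The second bound holds because $S_{jk}$ is a partial isometry with square zero. A block matrix has norm at most that of the matrix of its block norms. Each of the two scalar matrices above is a sum of two rank-one matrices, and their norms are at most $2\sqrt{V_u}$ and $2\sqrt{V_\alpha}$.

The commutator of $K$ with one evaluation therefore has norm at most $4(\sqrt{V_u}+\lambda\sqrt{V_\alpha})$. All other operations of the verifier commute with $K$. Moving $K$ through the $q=\sqrt Q$ evaluations gives (5).

## Appendix B: Classical Evaluations

We may assume that the verifier queries $q$ distinct positions. Along a transcript $\mathcal T$ of queries and answers, it applies a linear map to its input that depends on $\mathcal T$ alone. In $\Psi[f]$, the multiplier $f$ may now depend on $\mathcal T$ as well as on $J,A$.

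Let $L$ be the set of labels revealed so far, and define

$$Z=\sum_{j\in L}w_j,\qquad w_j=\begin{cases}0&j\in J,\\ \lambda g'_j&j\in A,\\ g_j&\text{otherwise.}\end{cases}$$

Then

$$D+Z=h(L)+h(J\setminus L)+(1-\lambda)h(A\setminus L)-u(H)\,|L\setminus(J\cup A)|-\lambda\,\alpha(H)\,|L\cap A| .$$

Since $|J|$ and $|A|$ are fixed, this depends only on $L$, $J\setminus L$ and $A\setminus L$. The transcript records $L$. The unrevealed signs, read in the Fourier basis, record the other two sets. Hence $\Psi[D+Z]=K\Psi$ for a Hermitian $K$ on the environment, and it remains to bound $\|\Psi[Z]\|$.

Let $z_i$ be this norm after $i$ answers, so that $z_0=0$. Consider the moment at which the $i$th position $x$ has been recorded but not yet answered. The norm is still $z_{i-1}$, because the intervening evolution is an isometry. Answering is also an isometry. Thus $z_i$ is the norm obtained at this moment with the multiplier $Z+w$, where $w=w_{\sigma^{-1}(x)}$.

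Decompose the state into orthogonal sectors labeled by

$$\mathcal T\ (\text{including }x),\qquad\sigma,\qquad X=\sigma(J\setminus L),\qquad Y=\sigma(A\setminus L).$$

Within a sector, $w$ is a number. The coherent sum there runs only over $J\cap L$ and $A\cap L$, whose positions and signs are fixed by $\mathcal T$. Consequently the verifier's components of $\Psi$ and $\Psi[Z]$ are a common scalar times vectors $v$ and $v_Z$ that depend only on $(\mathcal T,X,Y)$. The squared modulus of the scalar is proportional to

$$\prod_{y\in X}|\mu_{\sigma^{-1}(y)}|^2\prod_{y\in Y}|\alpha_{\sigma^{-1}(y)}|^2 .$$

Fix $(\mathcal T,X,Y)$, and use these weights as a probability distribution on the permutations consistent with $\mathcal T$. There are three cases.

- If $x\in X$, then $w=0$.
- If $x\in Y$, condition on the labels at the other positions of $X\cup Y$. The label at $x$ then has distribution $|\alpha_j|^2$, conditioned to avoid at most $N$ labels.
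- Otherwise, condition on the labels at $X\cup Y$. The label at $x$ is then uniform, conditioned to avoid at most $N$ labels.

In the last two cases the excluded probability is at most $Np\le1/2$, and the mean of $w$ without the exclusion is zero. So in every case

$$|\langle w\rangle|\le2Np,\qquad\langle w^2\rangle\le2(V_u+\lambda V_\alpha).$$

Expand $\langle\|v_Z+wv\|^2\rangle$ and sum over $(\mathcal T,X,Y)$ with the total weights. The Cauchy–Schwarz inequality and $\|\Psi\|\le1$ give

$$z_i^2\le z_{i-1}^2+4Np\,z_{i-1}+2(V_u+\lambda V_\alpha).$$

The largest $z_i$, say $\bar z$, therefore satisfies $\bar z^2\le4qNp\,\bar z+2q(V_u+\lambda V_\alpha)$. It follows that

$$\|\Psi[D]-K\Psi\|=z_q\le\sqrt{2q(V_u+\lambda V_\alpha)}+4N^2p,$$

which implies (5) with $Q=q$.
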